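# Cross-validating the Huber robustification parameter: oracle inequalities without a variance

Claude

*Autonomous unpublished manuscript*

## Abstract

The robustification parameter of Huber regression, and of the Huber loss-based super learner, is often chosen by cross-validated squared error. This criterion is itself sensitive to outliers, and its expectation is infinite when the outcome has no variance. We show when it works nonetheless. For nonnegative outcomes and arbitrary bounded learners, we prove an oracle inequality for mean squared error that has leading constant arbitrarily close to one and assumes only a bounded conditional mean. With $p\in(1,2)$ conditional moments, tuning a pointwise ordered family that does not overpredict in aggregate adds only $O\{(\log n/n)^{2-2/p}\}$ to the risk, however fine the grid. For group means, leave-one-out cross-validation is within a factor $3+2\sqrt2$ of the best one-sided Huber parameter, for all distributions with a mean and any number of groups. General stacking behaves differently. There, on a fixed grid, the worst-case price of nested cross-validation has the larger order $n^{1-p}$. The smallest price achievable by any method has order $n^{-(2-2/p)}$, and it is attained by capping validation outcomes at the largest training outcome.

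**Keywords:** cross-validation, healthcare expenditure, Huber loss, infinite variance, oracle inequality, super learning

## 1 Introduction

A few very expensive patients can dominate a least squares fit to healthcare expenditures. The Huber loss limits their influence, but it biases the estimate of a skewed mean. A robustification parameter $\lambda$ governs this trade-off. Its best value depends on the upper tail, which is the part of the distribution about which a sample says least.

Wu and Benkeser (2022) introduced a super learner whose weights minimize cross-validated Huber risk, and proposed to select $\lambda$ by an outer cross-validation with squared error. Their experiments show gains in mean squared error. Their theorem, however, concerns Huber risk at a fixed $\lambda$ with bounded outcomes. It leaves open whether a non-robust criterion can choose the right amount of robustness.

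Earlier work gives reason for doubt. Oracle inequalities for squared error validation require at least a finite variance, and usually more (Wegkamp, 2003; van der Vaart et al., 2006; van der Laan et al., 2007). So do the aggregation procedures that Audibert (2009), Mendelson (2017) and Mourtada et al. (2021) designed for heavy tails. When outliers are expected, the usual advice is to replace the validation criterion by a robust one (Leung, 2005; Minsker and Mathieu, 2019). Cross-validation is used in practice to set Huber and clipping thresholds (Sun et al., 2020; Cief et al., 2025), but the optimality results known to us concern other rules. These include Lepski's method (Loh, 2021; Orenstein, 2022), estimating equations for the threshold (Wang et al., 2021), and risk estimates for linear models with Gaussian design (Bellec and Koriyama, 2023). For a single mean, the benefit of truncation in mean squared error is classical (Searls, 1966; Rivest, 1994).

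We analyze the ordinary, unmodified criterion. Theorem 1 is an oracle inequality for any bounded candidates. The damage done by extreme validation outcomes depends on the candidates through one number, the amount by which their pointwise maximum overpredicts on average. For partition estimators fitted with a one-sided Huber loss this number is at most zero, and cross-validation is asymptotically optimal even with infinite variance. Theorem 2 removes the remainder term altogether for group means. Theorem 3 shows that neither conclusion extends to all super learner libraries: nested cross-validation can lose a power of $n$, and no method stays within a constant factor of the best $\lambda$. Theorem 4 shows that a small change to the validation step gives the optimal remainder for every bounded library.

## 2 Methods

### 2.1 Huber losses and nested cross-validation

Let $O_i=(X_i,Y_i)$, $i=1,\dots,n$, be independent draws from $P$. Put $Q_0(x)=E(Y\mid X=x)$, and let $\|\cdot\|$ be the norm of $L^2(P_X)$. The *symmetric* and *one-sided* Huber losses of a residual $u$ vanish at $u=0$ and have derivatives
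$$\psi_\lambda(u)=\max\{-\lambda,\min(u,\lambda)\}\qquad\text{and}\qquad\psi^+_\lambda(u)=\min(u,\lambda).$$
The value $\lambda=\infty$ gives squared error. If outcomes are nonnegative and predictions are at most $B$, the two losses agree for $\lambda\ge B$.

Let $\Lambda\subset(0,\infty]$ be a grid of $J$ values. Split the data into $V\ge2$ validation samples $\mathcal I_1,\dots,\mathcal I_V$ of size $N=n/V$. For $\lambda\in\Lambda$, let $\hat Q_{\lambda,v}$ be any prediction function computed from the $v$-th training sample, which is the complement of $\mathcal I_v$. Ordinary cross-validation selects
$$\hat\lambda\in\arg\min_{\lambda\in\Lambda}\sum_{v=1}^V\sum_{i\in\mathcal I_v}\{Y_i-\hat Q_{\lambda,v}(X_i)\}^2.\tag{1}$$
In the nested procedure of Wu and Benkeser, $\hat Q_{\lambda,v}$ is the convex combination of base learners that minimizes an inner cross-validated Huber risk. Their partial cross-validation procedure needs no separate treatment when $\infty\in\Lambda$, since it then returns standard super learner weights.

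Differences in mean squared error between bounded predictors are well defined whenever $Y$ has a mean. We measure them from a reference $Q_v^*$, which may be $Q_0$. It may also be the projection of $Q_0$ on a closed convex set of $[0,B]$-valued functions that is determined by the $v$-th training sample and contains the candidates. The convex hull of the base learners is one such set. In both cases
$$R_v(\lambda):=\|\hat Q_{\lambda,v}-Q_0\|^2-\|Q_v^*-Q_0\|^2\ \ge\ \|\hat Q_{\lambda,v}-Q_v^*\|^2.\tag{2}$$
Define the averaged excess risk and the oracle risk by
$$R(\lambda)=\frac1V\sum_{v=1}^VR_v(\lambda),\qquad r_n^2=\min_{\lambda\in\Lambda}E\,R(\lambda).$$
By convexity, a bound on $R(\hat\lambda)$ also bounds the risk of the single predictor $V^{-1}\sum_v\hat Q_{\hat\lambda,v}$.

### 2.2 Ordered learners and overshoot

We call the candidates *ordered* if $\hat Q_{\lambda,v}(x)$ is nondecreasing in $\lambda$ for every $x$ and $v$. For any candidates, ordered or not, define the *overshoot*
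$$\Delta=\frac1V\sum_{v=1}^VE\int\Big\{\max_{\lambda\in\Lambda}\hat Q_{\lambda,v}(x)-Q^*_v(x)\Big\}\,dP_X(x).$$
With reference $Q_0$, this is the expected largest prediction minus $E(Y)$. It is a signed average, so errors in opposite directions cancel.

Local Huber fits are the main ordered example. Take weights $w_i(x)\ge0$ that sum to one and depend only on covariates, as in kernel or nearest neighbor regression. Solve
$$\sum_iw_i(x)\min(Y_i-\theta,\lambda)=0\tag{3}$$
over the training sample, and predict $\theta\wedge B$. The root is unique, increases with $\lambda$, and is at most $\sum_iw_i(x)Y_i$. With reference $Q_0$ it follows that
$$\Delta\le E\sum_iw_i(X)Q_0(X_i)-E(Y).$$
The right side is the aggregate bias of the smoother on noise-free data, so the tails of $Y$ play no part in it.

A *partition estimator* uses equal weights on the cell of a fixed partition that contains $x$, and predicts zero in empty cells. The mean of a nonempty cell is unbiased for that cell, so $\Delta\le0$. This holds both for the reference $Q_0$ and for its cell-wise average.

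## 3 Oracle inequalities for ordinary cross-validation

### 3.1 Arbitrary learners

For $\tau\ge0$ put
$$s_\tau^2=B^2+\operatorname*{ess\,sup}E\{(Y\wedge\tau)^2\mid X\},\qquad\beta_\tau=\operatorname*{ess\,sup}E\{(Y-\tau)_+\mid X\}.$$

**Theorem 1.** *Assume that*

- *(A1) $Y\ge0$ and $Q_0\le B$ for some $0<B<\infty$; and*
- *(A2) every $\hat Q_{\lambda,v}$ takes values in $[0,B]$.*

*Let $\kappa=J$ in general, and $\kappa=\min\{J,\log(eN)\}$ for ordered candidates. There is a universal constant $C$ such that, for all $\varepsilon\in(0,1)$ and $\tau\ge0$,*
$$(1-\varepsilon)\,E\,R(\hat\lambda)\ \le\ r_n^2+\frac C\varepsilon\left(\frac{\kappa s_\tau^2}{N}+\beta_\tau^2\right)+2\beta_\tau\Delta.$$

Assumption (A1) bounds the expected cost given covariates, and leaves individual costs unbounded. Assumption (A2) can be enforced by clipping predictions. The level $\tau$ appears only in the analysis, so the bound may be minimized over it.

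The term $s_\tau^2/N+\beta_\tau^2$ has the form of the variance plus squared bias of a single truncated mean. Thus, for ordered candidates with $\Delta\le0$, tuning costs about as much as robustly estimating one number, up to a logarithm.

The proof, in Appendix A.1, rests on one observation. An extreme validation outcome rewards whichever candidate predicts highest at its covariate value. That reward is bounded by the reward of the upper envelope of the candidates. The envelope depends neither on $\hat\lambda$ nor on the observation, so the expected reward involves only first moments.

**Corollary 1.** *Assume also that*

- *(A3) $E(Y^p\mid X)\le\sigma^p$ for some $1<p\le2$.*

*Then*
$$(1-\varepsilon)\,E\,R(\hat\lambda)\le r_n^2+\frac C\varepsilon\left\{\frac{\kappa B^2}N+\sigma^2\Big(\frac\kappa N\Big)^{2-2/p}+\sigma^p\Delta_+^{2-p}\Big(\frac\kappa N\Big)^{p-1}\right\}.$$
*In particular, fix $B,\sigma,p,V$. If the candidates are ordered, $\Delta_+=O(r_n)$ and $(\log n/n)^{2-2/p}=o(r_n^2)$, then $E\,R(\hat\lambda)\le\{1+o(1)\}r_n^2$.*

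For comparison, $n^{-(2-2/p)}$ is the optimal order of squared error for one mean under a $p$-th moment (Devroye et al., 2016). Since $\Delta\le B$ always, the corollary also covers the nested procedure with any bounded library. Its remainder is then $O\{(J/n)^{p-1}\}$ for $J\le n$, whatever the number of base learners.

### 3.2 Improvement over the standard learner

The next result shows a polynomial gain from the tuned Huber loss over squared error.

**Corollary 2.** *Fix $V$, $B$, $p\in(1,2)$ and positive constants $c_1,c_2,t_0$. Suppose that $Y\ge0$, $Q_0\le B/2$, and*
$$c_1t^{-p}\le P(Y>t\mid X)\le c_2t^{-p}\qquad\text{for }t\ge t_0.$$
*Consider the partition estimator with $G$ cells of equal probability, where $G/\log n\to\infty$ and $G/n\to0$. Take the cell-wise average of $Q_0$ as reference. Then, for any sequence of grids,*
$$E\,R(\hat\lambda)\le\{1+o(1)\}\,r_n^2.$$
*If the grids contain a value of order $(n/G)^{1/p}$, then $r_n^2\asymp(G/n)^{2-2/p}$. In contrast, $E\,R(\infty)\ge c\,(G/n)^{p-1}$ for some $c>0$.*

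For grids in $[B,\infty]$, this is an instance of the procedure of Wu and Benkeser. The library consists of all functions that equal $0$ or $B$ on each cell, and $\lambda=\infty$ is the standard super learner.

### 3.3 Group means

For group means, such as payment cells or strata, we can dispense with both the remainder and assumptions (A1)–(A3).

Suppose group $g\in\{1,\dots,G\}$ has $n_g\ge2$ identically distributed observations $Y_{gi}$ with finite mean $\mu_g$. All observations are independent, and $n=\sum_gn_g$. The distributions of different groups need not be related. For $\lambda$ in a finite set $\Lambda$, let $\hat\theta_{\lambda,g}$ be a function of $n_g-1$ observations, and let $\hat\theta^{-i}_{\lambda,g}$ be its value on group $g$ without observation $i$. Define
$$\hat\lambda\in\arg\min_{\lambda\in\Lambda}\sum_{g,i}(Y_{gi}-\hat\theta^{-i}_{\lambda,g})^2,\qquad R^{\rm loo}(\lambda)=\frac1n\sum_{g,i}(\hat\theta^{-i}_{\lambda,g}-\mu_g)^2.$$

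**Theorem 2.** *Assume that each $\hat\theta_{\lambda,g}$*

- *(B1) is symmetric and nondecreasing in its arguments; and*
- *(B2) never exceeds their average.*

*Then*
$$E\,R^{\rm loo}(\hat\lambda)\le578\,\min_{\lambda\in\Lambda}E\,R^{\rm loo}(\lambda).$$
*If the candidates are one-sided Huber estimators, or top-coded means (averages of $Y\wedge\lambda$), then $578$ can be replaced by $3+2\sqrt2<5.83$.*

Conditions (B1) and (B2) also hold for means trimmed or Winsorized from above. For nonnegative data they hold for power means of order at most one, including the geometric mean. All of these may compete in one library.

The constants do not depend on the distributions, the group sizes, the number of groups or the number of candidates. For top-coding, the average of the leave-one-out fits equals the fit on the whole group, so the bound also applies to the refitted estimator. The proof is in Appendix A.2. It combines the envelope argument with the fact that deleting a larger observation gives a smaller estimate.

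## 4 Super learners with general libraries

### 4.1 Lower bounds

In a general ensemble, downweighting large costs in one region can raise predictions in another. This already matters with two base learners.

Let $X$ be uniform on $\{0,1\}$, and let the library consist of the functions $x$ and $1-x$. The ensembles are
$$Q_\alpha(x)=\alpha x+(1-\alpha)(1-x),\qquad\alpha\in[0,1].$$
The library does not depend on data. Inner cross-validation with equal folds therefore chooses $\alpha$ by minimizing the empirical Huber risk of the training sample. Take $B=1$ and $Q_v^*=Q_0$. Let $\mathcal P$ be the set of distributions with this law of $X$ that satisfy (A1) and $E(Y^p\mid X)\le3$.

**Theorem 3.** *Fix $p\in(1,2)$ and $V\ge2$. Use either Huber loss, and any finite grid that contains $1$, $4$ and $\infty$. There are $c,C>0$, depending only on $p$ and $V$, such that the following hold for all large $n$.*

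*(a) For some $P\in\mathcal P$,*
$$r_n^2\le C(n^{-1}+n^{2-2p})\qquad\text{but}\qquad E\,R(\hat\lambda)\ge c\,n^{1-p}.$$
*The same lower bound holds for the ensemble refitted on all data with parameter $\hat\lambda$.*

*(b) For every estimator $\tilde Q$ there is $P\in\mathcal P$ with $E\|\tilde Q-Q_0\|^2\ge c\,(\log n)\,r_n^2$.*

*(c) Given $A\ge1$, there is $c_A>0$ such that, for $n$ large in terms of $A$, every estimator $\tilde Q$ satisfies*
$$E\|\tilde Q-Q_0\|^2\ge A\,r_n^2+c_A\,n^{-(2-2/p)}\qquad\text{for some }P\in\mathcal P.$$

Part (a) shows that the overshoot term in Corollary 1 cannot be dropped. For a fixed grid, $n^{1-p}$ is the exact worst-case order of the remainder of nested cross-validation. The failure comes from a single extreme outcome, which pushes the selector toward a $\lambda$ that is too small. Part (b) rules out an analogue of Theorem 2 for general libraries, whatever the method. Part (c) bounds from below the remainder that any method must pay. The proof is in Appendix A.4.

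### 4.2 Capping the validation outcomes

Fix $1\le k\le n-N$, and let $M_v$ be the $k$-th largest outcome in the $v$-th training sample. Keep the candidates unchanged and select
$$\tilde\lambda\in\arg\min_{\lambda\in\Lambda}\sum_{v=1}^V\sum_{i\in\mathcal I_v}\{Y_i\wedge M_v-\hat Q_{\lambda,v}(X_i)\}^2.$$

**Theorem 4.** *Under (A1)–(A3), with $\kappa$ as in Theorem 1, there is a universal constant $C$ such that, for all $\varepsilon\in(0,1)$,*
$$(1-\varepsilon)\,E\,R(\tilde\lambda)\le(1+\varepsilon)\,r_n^2+\frac C\varepsilon\left\{\frac{\kappa B^2}N+\Big(1+\frac{\kappa V}k\Big)\sigma^2\Big(\frac kn\Big)^{2-2/p}\right\}.$$

The overshoot no longer appears. The rule needs no additional model fits and uses neither $p$ nor $\sigma$. For fixed $J$ and $V$, the choice $k=1$ attains the order in Theorem 3(c) for all $p\in(1,2)$ simultaneously. The proof is in Appendix A.5.

## 5 Discussion

Table 1 collects the results. Whether squared error can tune a robust learner depends on the direction in which robustification moves the predictions. If it only lowers them, starting from a fit that does not overpredict in aggregate, ordinary cross-validation is reliable without a variance. If it can raise them, the validation outcomes should be capped.

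**Table 1.** Remainder in the oracle inequality. Rows 1, 3 and 4 assume $p\in(1,2)$ moments and fixed $V$. Rows 3 and 4 also fix the grid.

| Candidates | Selection rule | Remainder |
|---|---|---|
| Ordered, $\Delta\le0$ | Ordinary $V$-fold | $O\{(\log n/n)^{2-2/p}\}$ on any grid |
| One-sided Huber group means | Ordinary leave-one-out | None, with leading constant $3+2\sqrt2$ |
| General ensembles | Ordinary $V$-fold | Exact worst-case order $n^{1-p}$ |
| General ensembles | Capped $V$-fold | Order $n^{-(2-2/p)}$, optimal among all methods |

All bounds are in expectation, and the oracle is the best fixed $\lambda$. As is usual in super learning, Theorems 1 and 4 concern the training-sample fits and their average, and do not cover a refit on all data. We do not claim that the numerical constants, the dependence on $J$, or the logarithm in the ordered case are optimal.

# Supplementary Material

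## A.1. Proofs of Theorem 1 and Corollary 1

Write $Pf$ for integration over a new observation with the data held fixed, and $P_vf$ for the average over $\mathcal I_v$. Put
$$h_{\lambda,v}=\hat Q_{\lambda,v}-Q_v^*,\qquad e(y)=(y-\tau)_+,\qquad b(x)=E\{e(Y)\mid X=x\}.$$
The loss difference for truncated outcomes is
$$\ell_{\lambda,v}(x,y)=\{y\wedge\tau-\hat Q_{\lambda,v}(x)\}^2-\{y\wedge\tau-Q_v^*(x)\}^2.$$
The untruncated loss difference is $\ell_{\lambda,v}-2eh_{\lambda,v}$, and its $P$-integral is $R_v(\lambda)$. Therefore
$$P\ell_{\lambda,v}=R_v(\lambda)+2P(bh_{\lambda,v}).\tag{4}$$

**Lemma 1.** *Let*
$$T_v=\max_{\lambda\in\Lambda}\Big\{(P-P_v)\ell_{\lambda,v}-\frac\varepsilon2\|h_{\lambda,v}\|^2\Big\}.$$
*Conditionally on the $v$-th training sample, $E\,T_v\le C\kappa s_\tau^2/(\varepsilon N)$. Here $\tau$ may depend on that sample.*

**Proof.** Condition on the training sample, write $s=s_\tau$, and drop $v$ from $h$ and $\ell$. Let $U=\max(Y\wedge\tau,B)$, so that $E(U^2\mid X)\le s^2$. Factoring a difference of squares gives
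$$|\ell_\lambda|\le2U|h_\lambda|,\qquad|\ell_\lambda-\ell_{\lambda'}|\le2U|h_\lambda-h_{\lambda'}|.$$
Hence $E\{(P-P_v)\ell_\lambda\}^2\le4s^2\|h_\lambda\|^2/N$. Apply $(x-a)_+\le x^2/(4a)$ with $a=\varepsilon\|h_\lambda\|^2/2$ and sum over $\lambda$. Terms with $\|h_\lambda\|=0$ vanish almost surely. This gives $E\,T_v\le2Js^2/(\varepsilon N)$.

For ordered candidates we use the small entropy of monotone families, a familiar device (Pollard, 1990; compare Kneip, 1994). Fix $r>0$ such that $\Lambda_r=\{\lambda:\|h_\lambda\|\le r\}$ is nonempty, and let $\lambda_-$ and $\lambda_+$ be its smallest and largest elements. For $\lambda\in\Lambda_r$ put
$$t_\lambda=\sum_{i\in\mathcal I_v}U_i^2\{h_\lambda(X_i)-h_{\lambda_-}(X_i)\}^2.$$
Then $0\le t_\lambda\le t_{\lambda_+}$ and $E\,t_{\lambda_+}\le4Ns^2r^2$. Since $(a'-a)^2\le a'^2-a^2$ for $0\le a\le a'$,
$$\sum_{i\in\mathcal I_v}(\ell_\lambda-\ell_{\lambda'})^2(O_i)\le4|t_\lambda-t_{\lambda'}|.$$

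Let $\eta_i$ be independent random signs. Given the data, the process $\sum_i\eta_i\ell_\lambda(O_i)$ has sub-Gaussian increments for the semimetric $|t_\lambda-t_{\lambda'}|^{1/2}$. The packing numbers of this semimetric satisfy $D(u)\le1+t_{\lambda_+}/u^2$. Dudley's bound (van der Vaart and Wellner, 1996, Corollary 2.2.5) states that the $L^2$ norm of the largest increment is at most a universal multiple of
$$\int_0^{\sqrt{t_{\lambda_+}}}\sqrt{\log\{1+D(u)\}}\,du\ \le\ C\sqrt{t_{\lambda_+}}.$$
Symmetrization (their Lemma 2.3.1), together with the variance bound for $\ell_{\lambda_-}$, now yields
$$E\,S_r^2\le\frac{Cs^2r^2}N,\qquad\text{where }S_r=\max_{\lambda\in\Lambda_r}|(P-P_v)\ell_\lambda|.$$
Set $S_r=0$ if $\Lambda_r$ is empty.

Take radii $u_j$ with $u_j^2=2^js^2/N$, for $0\le j\le\lceil\log_2N\rceil$. These cover all candidates, since $\|h_\lambda\|\le B\le s$. Splitting $\Lambda$ into shells gives
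$$T_v\le S_{u_0}+\sum_{j\ge1}\Big(S_{u_j}-\frac{\varepsilon u_j^2}4\Big)_+\le S_{u_0}+\sum_{j\ge1}\frac{S_{u_j}^2}{\varepsilon u_j^2}.$$
The expectation is at most $Cs^2\log(eN)/(\varepsilon N)$. ∎

**Proof of Theorem 1.** Let $D_v(\lambda)=P_v(\ell_{\lambda,v}-2eh_{\lambda,v})$. By (1), $\hat\lambda$ minimizes $\sum_vD_v(\lambda)$. For fixed $\lambda$ we have $E\,D_v(\lambda)=E\,R_v(\lambda)$. For every $\lambda$,
$$R_v(\lambda)=D_v(\lambda)+(P-P_v)\ell_{\lambda,v}+2(P_v-P)(eh_{\lambda,v}).$$

Let $H_v=\max_\lambda h_{\lambda,v}$. Because $e\ge0$ and $H_v-h_{\lambda,v}\ge0$,
$$\begin{aligned}(P_v-P)(eh_{\lambda,v})&\le(P_v-P)(eH_v)+P\{b(H_v-h_{\lambda,v})\}\\&\le(P_v-P)(eH_v)+\beta_\tau\big(PH_v+\|h_{\lambda,v}\|\big).\end{aligned}$$
Now use $2\beta_\tau\|h\|\le\varepsilon\|h\|^2/2+2\beta_\tau^2/\varepsilon$ and (2). Simultaneously for all $\lambda$,
$$(1-\varepsilon)R_v(\lambda)\le D_v(\lambda)+T_v+2(P_v-P)(eH_v)+2\beta_\tau PH_v+\frac{2\beta_\tau^2}\varepsilon.$$

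Only the first term on the right depends on $\lambda$. Evaluate at $\hat\lambda$ and average over $v$. Then replace $\hat\lambda$ on the right by a fixed minimizer of $E\,R(\lambda)$, which can only increase the right side. The function $H_v$ is bounded and independent of the $v$-th validation sample, so $(P_v-P)(eH_v)$ is integrable with mean zero. Taking expectations and applying Lemma 1 proves the theorem. ∎

**Proof of Corollary 1.** Assumption (A3) gives $s_\tau^2\le B^2+\sigma^p\tau^{2-p}$ and $\beta_\tau\le\sigma^p\tau^{1-p}$. The inequality follows on taking
$$\tau=\max\{\sigma(N/\kappa)^{1/p},\ N\Delta_+/\kappa\}.$$
For the last claim, put $u_n=(\log n/n)^{1-1/p}=o(r_n)$. For fixed $\varepsilon$ the remainder is $O(u_n^2+r_n^{2-p}u_n^p)=o(r_n^2)$. Let $n\to\infty$ and then $\varepsilon\to0$. ∎

## A.2. Proof of Theorem 2

For an integrable $Y$ with mean $\mu$, the smallest mean squared error of a top-coded mean of $m$ copies is
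$$\rho_m=\inf_{\tau\in(-\infty,\infty]}\left[\frac{\operatorname{Var}(Y\wedge\tau)}m+\{E(Y-\tau)_+\}^2\right].$$
It is nonincreasing in $m$. The next lemma shows that an estimator lying below the sample mean $\bar Y_m$ cannot do much better. It is a one-sided relative of the estimates in Klass (1980).

**Lemma 2.** $\rho_m\le144\,E(\mu-\bar Y_m)_+^2$.

**Proof.** Take $\mu=0$, and write $S=\sum_{i\le m}Y_i$ and $D^2=E(-S/m)_+^2$. We may assume $0<D<\infty$. Put $\tau=8mD$.

Since $E\,S=0$, we have $E\,S_+=E(-S)_+\le mD$. With random signs $\eta_i$, symmetrization gives
$$E\Big|\sum_i\eta_iY_i\Big|\le2E|S|\le\tau/2.$$
For fixed numbers $y_i$, the quantity $E|\sum_i\eta_iy_i|$ is at least $\max_i|y_i|$. By Khinchin's inequality it is also at least $(\sum_iy_i^2/2)^{1/2}$ (Szarek, 1976). With $M=\max_i|Y_i|$ we obtain
$$E\,M\le\tau/2,\qquad P(M>\tau)\le1/2,\qquad E\Big(\sum_iY_i^2\Big)^{1/2}\le\tau/\sqrt2.$$

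*Upper tail.* The events $\{Y_i>\tau,\ \max_{j\ne i}|Y_j|\le\tau\}$ are disjoint. Hence $\tau/2\ge(m/2)E(Y;Y>\tau)$, and so $E(Y-\tau)_+\le8D$.

*Central part.* Let $Z=\sum_i(Y_i^2\wedge\tau^2)$, so that $E\,Z^2\le(E\,Z)^2+\tau^2E\,Z$. By Hölder's inequality,
$$(E\,Z)^3\le(E\,Z^{1/2})^2\,E\,Z^2\le\frac{\tau^2}2\{(E\,Z)^2+\tau^2E\,Z\}.$$
This forces $E\,Z\le\tau^2$, that is, $E(Y^2\wedge\tau^2)\le64mD^2$.

*Lower tail.* Jensen's inequality gives $E(S-Y_i)_+\le mD$, so $P(S-Y_i>\tau/2)\le1/4$. The event
$$F_i=\Big\{\max_{j\ne i}|Y_j|\le\tau,\ S-Y_i\le\tau/2\Big\}$$
therefore has probability at least $1/4$, and it is independent of $Y_i$. The events $F_i\cap\{Y_i<-\tau\}$ are disjoint, and $S\le Y_i/2$ on the $i$-th of them. Thus $m^2D^2\ge(m/16)E(Y^2;Y<-\tau)$.

The last two parts give $E(Y\wedge\tau)^2\le80mD^2$. Hence $\rho_m\le80D^2+64D^2$. ∎

**Proof of Theorem 2.** Let $\lambda^*$ minimize $E\,R^{\rm loo}(\lambda)$. Call the minimum $r^2$, and assume it is finite. Write $\rho_{m,g}$ for $\rho_m$ in group $g$, and put $\rho=\sum_g(n_g/n)\rho_{n_g,g}$. We first show that
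$$\{E\,R^{\rm loo}(\hat\lambda)\}^{1/2}\le\sqrt\rho+\sqrt{\rho+r^2}.\tag{5}$$
For this we may assume $\rho<\infty$.

Put $d_{gi}(\lambda)=\hat\theta_{\lambda,g}^{-i}-\mu_g$. By the definition of $\hat\lambda$,
$$R^{\rm loo}(\hat\lambda)\le R^{\rm loo}(\lambda^*)+\frac2n\sum_{g,i}(Y_{gi}-\mu_g)\{d_{gi}(\hat\lambda)-d_{gi}(\lambda^*)\}.$$
By independence, each product $(Y_{gi}-\mu_g)d_{gi}(\lambda^*)$ is integrable with mean zero. For constants $\tau_g$, write $Y_{gi}-\mu_g=w_{gi}+e_{gi}$, where
$$w_{gi}=Y_{gi}\wedge\tau_g-\mu_g,\qquad e_{gi}=(Y_{gi}-\tau_g)_+.$$

Let $\bar Y_g^{-i}$ be the mean of group $g$ without observation $i$. By (B2),
$$e_{gi}\,d_{gi}(\hat\lambda)\le e_{gi}(\bar Y_g^{-i}-\mu_g).$$
The right side is also integrable with mean zero, again by independence.

By (B1), $Y_{gi}\le Y_{gj}$ implies $d_{gi}(\lambda)\ge d_{gj}(\lambda)$ for every $\lambda$. Within a group, the sequences $w_{gi}$ and $d_{gi}(\hat\lambda)$ are therefore oppositely ordered. Chebyshev's sum inequality gives
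$$\sum_iw_{gi}\,d_{gi}(\hat\lambda)\le\bar w_g\sum_id_{gi}(\hat\lambda),\qquad\bar w_g=\frac1{n_g}\sum_iw_{gi}.$$

Put $W=\sum_g(n_g/n)\bar w_g^2$. These bounds and the Cauchy–Schwarz inequality yield
$$R^{\rm loo}(\hat\lambda)\le R^{\rm loo}(\lambda^*)+Z+2\{W\,R^{\rm loo}(\hat\lambda)\}^{1/2},$$
where $Z$ is integrable with mean zero. Choose the $\tau_g$ so that $E\,W$ is finite and arbitrarily close to $\rho$. The display implies $R^{\rm loo}(\hat\lambda)\le2\{R^{\rm loo}(\lambda^*)+Z\}+4W$, so $x^2=E\,R^{\rm loo}(\hat\lambda)$ is finite. Taking expectations gives $x^2\le r^2+2x(E\,W)^{1/2}$, and (5) follows.

It remains to compare $\rho$ with $r^2$. By (B2) and Lemma 2,
$$E\,d_{gi}(\lambda^*)^2\ge E(\mu_g-\bar Y_g^{-i})_+^2\ge\rho_{n_g-1,g}/144\ge\rho_{n_g,g}/144.$$
Hence $\rho\le144r^2$, and $(12+\sqrt{145})^2<578$.

For a top-coded mean, $E\,d_{gi}(\lambda)^2\ge\rho_{n_g,g}$ by definition. For a one-sided Huber estimator, the average score in (3) is 1-Lipschitz in $\theta$ and vanishes at the estimate. Evaluating it at $\mu_g$ gives
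$$|d_{gi}(\lambda)|\ge\Big|\frac1{n_g-1}\sum_{j\ne i}\{Y_{gj}\wedge(\mu_g+\lambda)\}-\mu_g\Big|,$$
so the same bound holds. In both cases $\rho\le r^2$, and (5) gives the constant $(1+\sqrt2)^2$. ∎

## A.3. Proof of Corollary 2

**Lemma 3.** *Let $Z_1,\dots,Z_m$ be independent copies of $Z$. Let $\hat\theta$ minimize, over $\theta\in[0,B]$, the total symmetric Huber loss of the residuals $Z_i-\theta$. Suppose that $\max_{\theta\in[0,B]}|Z-\theta|\le\lambda$ with probability at least $3/4$. Then, for every $a\in[0,B]$,*
$$E(\hat\theta-a)^2\le4\{E\psi_\lambda(Z-a)\}^2+\frac4m\{E\psi_\lambda(Z-a)^2+B^2\}.$$

**Proof.** By Chebyshev's inequality, with probability at least $1-4/m$ at least half of the $Z_i$ satisfy the stated bound. On that event, $S(\theta)=m^{-1}\sum_i\psi_\lambda(Z_i-\theta)$ decreases at rate at least $1/2$ on $[0,B]$. Optimality gives $S(\hat\theta)(\hat\theta-a)\ge0$. Hence $S(a)(\hat\theta-a)\ge(\hat\theta-a)^2/2$, and so $|\hat\theta-a|\le2|S(a)|$. Off the event, the error is at most $B$. ∎

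**Proof of Corollary 2.** Constants here may depend on $V,B,p,c_1,c_2,t_0$. For large $\tau$, the tail condition gives $s_\tau^2\le C\tau^{2-p}$ and $\beta_\tau\le C\tau^{1-p}$. The candidates are ordered and $\Delta\le0$. With $\tau=(n/\log n)^{1/p}$, the remainder in Theorem 1 is therefore $O\{\varepsilon^{-1}(\log n/n)^{2-2/p}\}$.

Consider one cell, with population mean $\mu\le B/2$ and $m$ training observations. By Chebyshev's inequality, $n/(4G)\le m\le2n/G$ except with probability $O(G/n)$. Condition on such an $m$. The outcomes in the cell are independent, identically distributed, and obey the same tail bounds.

For $\tau\ge m^{1/p}$ and large $n$,
$$\operatorname{Var}(Y\wedge\tau)\ge c_1\tau^{2-p}-B^2\ge c\,m^{2/p-1}.$$
For smaller $\tau$, we have $E(Y-\tau)_+\ge c\,m^{1/p-1}$. Thus $\rho_m\ge c\,m^{-(2-2/p)}$. Every candidate lies below the sample mean of the cell, so Lemma 2 gives $r_n^2\ge c(G/n)^{2-2/p}$. As $G/\log n\to\infty$, the remainder is $o(r_n^2)$ for each $\varepsilon$. This proves the first claim.

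For $\lambda\asymp(n/G)^{1/p}$, Lemma 3 with $a=\mu$ bounds the risk in the cell by $C(\lambda^{2-2p}+\lambda^{2-p}/m)$. The exceptional values of $m$ contribute $O(G/n)$. Hence $r_n^2\le C(G/n)^{2-2/p}$.

Finally, with probability at least $c\,m^{1-p}$ some outcome in the cell exceeds $mB$. The fit with $\lambda=\infty$ then equals $B$ and errs by at least $B/2$. This proves the lower bound on $E\,R(\infty)$. ∎

## A.4. Proof of Theorem 3

Put $Z=Y$ if $X=1$, and $Z=1-Y$ if $X=0$. Then $|Y-Q_\alpha(X)|=|Z-\alpha|$. For $\lambda\ge1$ the two losses agree, and the fitted weight is the estimator of Lemma 3 with $B=1$.

**Proof of (a).** Let $M=1000n$ and $q=M^{-p}$. Define $P$ as follows.

- Given $X=0$, let $Y=4$ with probability $1/8$, and $Y=0$ otherwise.
- Given $X=1$, let $Y=M$ with probability $q$, and $Y=1/2$ otherwise.

Then $Q_0(0)=1/2$ and $0\le Q_0(1)-1/2\le M^{1-p}$, and $P\in\mathcal P$ for large $n$. We have $E\psi_4(Z-1/2)=2q$. By Lemma 3, the weight $\hat\alpha$ fitted with $\lambda=4$ satisfies $E(\hat\alpha-1/2)^2\le C/n$. Therefore $r_n^2\le C(n^{-1}+n^{2-2p})$.

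Let $F$ be the event that both of the following hold.

1. Exactly one outcome equals $M$, and it lies in $\mathcal I_1$.
2. In every fold, the proportions of the points $(1,\frac12)$, $(0,0)$ and $(0,4)$ are within $0.001$ of $\frac12$, $\frac7{16}$ and $\frac1{16}$.

The first condition has probability $N(q/2)(1-q/2)^{n-1}$. Given the first, the second has probability tending to one. Thus $P(F)\ge c\,n^{1-p}$. We work on $F$ from now on.

Let $\phi_\lambda$ denote $\psi_\lambda$ or $\psi_\lambda^+$, according to the loss used. By the *score* of a sample we mean minus the derivative in $\alpha$ of its average loss. The score is nonincreasing in $\alpha$. Define
$$S_\lambda(\alpha)=\tfrac12\phi_\lambda(\tfrac12-\alpha)-\tfrac7{16}\phi_\lambda(\alpha-1)-\tfrac1{16}\phi_\lambda(3+\alpha).$$
The three ordinary points have residuals of size at most $4$, and the extreme outcome contributes positively to the score. Hence, for all $\lambda$ and all $\alpha\in[0,1]$, the score of any union of folds is at least $S_\lambda(\alpha)-0.012$. The score of the first training sample is also at most $S_\lambda(\alpha)+0.012$.

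Let $\hat\alpha_\lambda$ be the weight fitted on the first training sample. Since $S_1(\alpha)=(10-15\alpha)/16$, we have $S_1(0.65)>0.012$, and so $\hat\alpha_1\ge0.65$. Every term in (1) other than that of the extreme outcome lies in $[0,16]$. Comparing $\hat\lambda$ with $\lambda=1$ gives
$$(M-\hat\alpha_{\hat\lambda})^2-(M-\hat\alpha_1)^2\le16n.$$
If $\hat\alpha_{\hat\lambda}<0.64$, the left side exceeds $0.01(2M-2)>16n$. Hence $\hat\alpha_{\hat\lambda}\ge0.64$. With parameter $\hat\lambda$, the score of the first training sample at $0.64$ is therefore nonnegative. In particular, $S_{\hat\lambda}(0.64)\ge-0.012$.

For the symmetric loss this rules out $\hat\lambda<0.14$. Indeed, all three residuals would then be clipped, and that score would be at most $\hat\lambda(-1/8+0.003)<0$. So for either loss, $\phi_{\hat\lambda}$ is the identity on $[-0.14,0]$. It follows that
$$S_{\hat\lambda}(0.56)\ge S_{\hat\lambda}(0.64)+0.04\ge0.028.$$

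Every union of folds thus has positive score at $0.56$. All training-sample fits with parameter $\hat\lambda$, and the refit on all data, have weight $\alpha\ge0.56$. Each of them errs by at least $0.06$ at $x=0$, so its excess risk is at least $0.06^2/2$. Multiplying by $P(F)$ proves (a). ∎

**Proof of (b) and (c).** We use a two-point argument of the type in Brown and Low (1996). Let $\nu\ge1$ with $\nu=O(\log n)$, and put
$$q=\nu/n,\qquad M=q^{-1/p},\qquad\delta=qM=(\nu/n)^{1-1/p},\qquad y_0=\frac{1/2-\delta}{1-q}.$$
For large $n$ we have $q\le1/4$ and $0\le y_0\le1/2$. Under both of the following distributions, $Y$ takes values in $\{y_0,M\}$.

- Under $P_0$, $Y=M$ with probability $q$ for either value of $X$.
- Under $P_1$, $Y=M$ with probability $2q$ if $X=1$, and never if $X=0$.

Both belong to $\mathcal P$. Their regression functions are $Q_{1/2}$ and $Q_{1/2+d}$, where $d=q(M-y_0)\ge\delta/2$. These functions are at distance $d$.

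Under $P_0$, $Z$ is symmetric about $1/2$, so Lemma 3 with $\lambda=4$ gives
$$r_n^2\le C/n.\tag{6}$$
Under $P_1$, the choice $\lambda=\infty$ gives the clipped training mean of $Z$, and $E\,Z=1/2+d$. Since $qM^2\ge1$,
$$r_n^2\le\frac{2(1+qM^2)}n\le\frac{4\delta^2}\nu.\tag{7}$$

For one observation, the likelihood ratio $dP_1/dP_0$ has second moment
$$2q+\frac{(1-2q)^2+1}{2(1-q)}=\frac1{1-q}$$
under $P_0$. For the whole sample, the second moment is therefore at most $e^{2\nu}$.

Given an estimator $\tilde Q$, let $F=\{\|\tilde Q-Q_{1/2}\|>d/2\}$. The Cauchy–Schwarz inequality gives $P_1(F)^2\le e^{2\nu}P_0(F)$. So either $P_0(F)\ge e^{-2\nu}/4$ or $P_1(F)\le1/2$. Accordingly, at least one of the following holds:
$$E_{P_0}\|\tilde Q-Q_{1/2}\|^2\ge\frac{e^{-2\nu}\delta^2}{64},\qquad E_{P_1}\|\tilde Q-Q_{1/2+d}\|^2\ge\frac{\delta^2}{32}.\tag{8}$$

For (b), take $\nu=a\log n$ with $0<2a<2/p-1$. In the first case of (8), the risk is at least $c\,n^{2/p-1-2a}\,r_n^2$ by (6). In the second, it is at least $(\nu/128)\,r_n^2$ by (7). Both factors are at least $c\log n$.

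For (c), take $\nu=256A$. In the first case the risk exceeds $Ar_n^2$ by at least $e^{-2\nu}\delta^2/64-AC/n$. In the second it exceeds $Ar_n^2$ by at least $\delta^2/64$. Since $2-2/p<1$, both amounts are at least $c_An^{-(2-2/p)}$ for large $n$. ∎

## A.5. Proof of Theorem 4

Use the notation of Appendix A.1 with $\tau=M_v$ in fold $v$, and write $b_v$ for the corresponding function $b$. Then $\tilde\lambda$ minimizes $\sum_vP_v\ell_{\lambda,v}$. By (2),
$$2|P(b_vh_{\lambda,v})|\le\frac\varepsilon2R_v(\lambda)+\frac2\varepsilon\|b_v\|^2.$$
Together with (4) and the definition of $T_v$, this gives, simultaneously for all $\lambda$,
$$(1-\varepsilon)R_v(\lambda)\le P_v\ell_{\lambda,v}+T_v+\frac2\varepsilon\|b_v\|^2.$$
For fixed $\lambda$ it also gives
$$E\,P_v\ell_{\lambda,v}\le(1+\varepsilon)E\,R_v(\lambda)+\frac2\varepsilon E\|b_v\|^2.$$
Average over folds, compare $\tilde\lambda$ with the oracle value, and apply Lemma 1. We obtain
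$$(1-\varepsilon)E\,R(\tilde\lambda)\le(1+\varepsilon)r_n^2+\frac C\varepsilon\left(\frac{\kappa\,E\,s_{M_1}^2}N+E\|b_1\|^2\right).\tag{9}$$

The quantity $kM_1^p$ is at most the sum of $Y_i^p$ over the training sample. Hence $E\,M_1^p\le n\sigma^p/k$, and Jensen's inequality gives
$$E\,s_{M_1}^2\le B^2+\sigma^pE\,M_1^{2-p}\le B^2+\sigma^2(n/k)^{2/p-1}.$$

For a new observation $(X,Y)$, Hölder's inequality gives
$$b_1(X)\le\sigma\,P(Y>M_1\mid X,M_1)^{1-1/p}.$$
By exchangeability, $P(Y>M_1)\le k/(n-N+1)\le2k/n$. Since $2-2/p\le1$, Jensen's inequality yields
$$E\|b_1\|^2\le\sigma^2(2k/n)^{2-2/p}.$$
Substituting both bounds in (9), with $N=n/V$, proves the theorem. ∎
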